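\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Proof of the Periodic Equivalence of\\ Alternating Nonlinear GMRES and GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of a theorem of He on alternating nonlinear GMRES with depth $m$ and period $p$, written aNGMRES($m,p$). The setting is Richardson iteration for an invertible linear system, in exact arithmetic. The theorem says that aNGMRES($\infty,p$) and GMRES, started from the same guess, agree at every multiple of $p$ up to the first stagnation of GMRES. If GMRES does not stagnate, both reach the solution in the same period. Our proof is a single induction, which shows that the displacements of the iterates and their residuals span the same Krylov subspace. It needs no linear independence, no leading coefficients, and no separate argument for the last period. The same lemma gives He's equivalence with restarted GMRES and residual bounds for diagonalizable iteration matrices. As a further application, we identify every $p$th iterate of aNGMRES($\infty,p$) when GMRES does stagnate.
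\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\mathbb{R}^{n\times n}$ be invertible, let $b\in\mathbb{R}^n$, and let $u^*$ solve
\begin{equation}\label{eq:sys}
Au=b.
\end{equation}
Nonlinear GMRES (NGMRES), due to Washio and Oosterlee \cite{WO}, accelerates a fixed-point iteration by combining its newest value with earlier iterates. He \cite{He} introduced an alternating version, aNGMRES($m,p$), which does this only at every $p$th step. The central result of that paper \cite[Theorem 3.2]{He} concerns Richardson iteration for \eqref{eq:sys}. With unlimited depth, the method reproduces every $p$th iterate of GMRES \cite{SS} up to the first stagnation of GMRES. In the absence of stagnation, it reaches $u^*$ in the same period as GMRES. Our goal is a simpler proof of this theorem. Arithmetic is exact throughout.

We first review the existing arguments. Walker and Ni \cite{WN} related Anderson acceleration to GMRES, and Potra and Engler \cite{PE} described what happens at stagnation. Lupo Pasini \cite{LP} treated alternating Anderson acceleration; see also \cite[Theorem 1]{HL}. For NGMRES with $p=1$, the equivalence was proved by Greif and He \cite[Theorem 2.6]{GH}, and a preconditioned version appears in \cite[Theorem 2.3]{He26}. Both of these proofs build a basis of the Krylov subspace. They check that neither the new iterate nor its residual falls into a smaller Krylov subspace, as in \cite[Lemma 2.4]{WN}. The proof for general $p$ in \cite{He} has four stages:
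\begin{enumerate}
\item Richardson iterates are shown to span the Krylov subspace, by computing leading coefficients and solving a triangular system.
\item The equivalence with restarted GMRES is derived and used as a base case.
\item An induction over the periods, with a second one inside each period, shows that every step leaves the preceding Krylov subspace.
\item The last period, in which the Krylov subspaces may stop growing, is treated separately.
\end{enumerate}

In this work, we replace these four stages by one induction, Lemma \ref{lem:main}. Instead of proving that certain vectors are independent, we carry the span of the residuals along with the span of the displacements $u_i-u_0$. The residual map sends the second span to the first by the same rule that sends one Krylov subspace to the next. The step from $k$ to $k+1$ is then a single chain of equalities between subspaces, valid whether or not their dimension increases. The invariant itself is borrowed from the classical theory of conjugate gradients \cite[Theorem 38.1]{TB} and generalized conjugate residuals \cite{EES}. Our contribution is to observe that it survives any interleaving of Richardson and NGMRES steps, provided GMRES does not stagnate at the NGMRES steps, and that this alone proves He's theorem. No result from the literature is used in the proofs.

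The paper is arranged as follows. Section \ref{sec:ngmres} describes one NGMRES step. Section \ref{sec:alt} proves the equivalences with full and restarted GMRES; that proof is complete at the end of subsection \ref{sub:comp}. The two subsections after it apply the same lemma to residual bounds and to stagnation. Section \ref{sec:ex} contains examples, and section \ref{sec:con} concludes.

\section{NGMRES}\label{sec:ngmres}
Write $\|\cdot\|$ for the 2-norm, and put
\[
r(u)=Au-b,\qquad q(u)=u-r(u)=Mu+b,\qquad M=I-A.
\]
Given $u_0,\dots,u_k$, let $r_i=r(u_i)$. A \emph{Richardson step} sets $u_{k+1}=q(u_k)$. An \emph{NGMRES($m$) step} sets $m_k=\min\{k,m\}$ and
\begin{equation}\label{eq:update}
u_{k+1}=q(u_k)+\sum_{i=0}^{m_k}\beta_i\bigl(q(u_k)-u_{k-i}\bigr),
\end{equation}
where the real numbers $\beta_i$ minimize
\begin{equation}\label{eq:lsq}
\Bigl\|r(q(u_k))+\sum_{i=0}^{m_k}\beta_i\bigl(r(q(u_k))-r_{k-i}\bigr)\Bigr\|.
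\end{equation}
We call the step \emph{full} if $m_k=k$. Define
\[
\V_k=\spn\{u_1-u_0,\dots,u_k-u_0\},\qquad \R_k=\spn\{r_0,\dots,r_{k-1}\},
\]
with $\V_0=\R_0=\{0\}$.

Since $A$ is invertible, $\|r(\cdot)\|$ has exactly one minimizer on each affine subspace of $\mathbb{R}^n$. The next lemma restates the definition of a step in these terms, as in \cite{GH}.

\begin{lemma}\label{lem:step}
An NGMRES($m$) step returns the minimizer of $\|r(\cdot)\|$ on the affine hull of $u_{k-m_k},\dots,u_k,q(u_k)$. For a full step, this hull is $u_0+\V_k+\spn\{r_k\}$.
\end{lemma}
\begin{proof}
As the $\beta_i$ vary, \eqref{eq:update} runs through the hull, and \eqref{eq:lsq} is its residual norm because $r$ is affine. The second claim follows from $q(u_k)-u_0=(u_k-u_0)-r_k$.
\end{proof}

In particular, $u_{k+1}$ is well defined even when the $\beta_i$ are not unique.

\section{Alternating NGMRES}\label{sec:alt}
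Algorithm \ref{alg} states the method of \cite{He}. For $m=\infty$, all of its NGMRES steps are full.

\begin{algorithm}[h]
\caption{aNGMRES($m,p$), for $0\le m\le\infty$ and $p\ge1$}\label{alg}
\begin{algorithmic}[1]
\State Choose $u_0$
\For{$k=1,2,\dots$}
\State Compute $u_k$ by an NGMRES($m$) step if $p$ divides $k$, and by a Richardson step otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Equivalence with full and restarted GMRES}\label{sub:comp}
The Krylov subspaces $\K_k=\spn\{r_0,Ar_0,\dots,A^{k-1}r_0\}$ satisfy
\[
\K_0=\{0\},\qquad \K_{k+1}=\spn\{r_0\}+A\K_k .
\]
The GMRES iterate $u_k^G$ is the minimizer of $\|r(\cdot)\|$ on $u_0+\K_k$. Restarted GMRES($p$) performs $p$ steps of GMRES, takes the result as a new initial guess, and repeats. For $r_0\neq0$, the \emph{grade} and the \emph{stagnation index} \cite{PE} are
\[
\nu=\min\{\ell\ge1: A^\ell r_0\in\K_\ell\},\qquad
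\eta^G=\min\{\ell\ge0:u_\ell^G=u_{\ell+1}^G\}.
\]
The injective map $A$ sends $\K_\nu$ into itself, hence onto itself. So $r_0+Az=0$ for some $z\in\K_\nu$, and
\begin{equation}\label{eq:finite}
u_k^G=u^*\qquad\text{for all }k\ge\nu.
\end{equation}
Thus $\eta^G\le\nu$. We say that GMRES \emph{does not stagnate} if $\eta^G=\nu$.

\begin{lemma}\label{lem:main}
Let each of $u_1,\dots,u_{N+1}$ be produced by a Richardson step or by a full NGMRES step. Assume that $u_\ell^G\ne u_{\ell-1}^G$ for each $\ell\le N$ such that $u_\ell$ is produced by NGMRES. Then
\begin{equation}\label{eq:inv}
\V_k=\R_k=\K_k
\end{equation}
for $0\le k\le N$. If $u_{N+1}$ is produced by NGMRES, then $u_{N+1}=u_{N+1}^G$.
\end{lemma}
\begin{proof}
For $k=0$, all three spaces are $\{0\}$. Suppose that \eqref{eq:inv} holds for some $k\le N$. Since $r_i=r_0+A(u_i-u_0)$ for every $i$,
\begin{equation}\label{eq:chain}
\V_k+\spn\{r_k\}=\R_{k+1}=\spn\{r_0\}+A\V_k=\K_{k+1}.
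\end{equation}
By Lemma \ref{lem:step}, an NGMRES step therefore gives $u_{k+1}=u_{k+1}^G$.

Now let $k<N$. Either kind of step has the form $u_{k+1}=u_0+v+c\,r_k$ with $v\in\V_k$. For a Richardson step, $c=-1$. For an NGMRES step, $c\ne0$, since otherwise $u_{k+1}^G$ would lie in $u_0+\K_k$ and so equal $u_k^G$. Hence $\V_{k+1}=\V_k+\spn\{r_k\}$, and \eqref{eq:chain} is \eqref{eq:inv} for $k+1$.
\end{proof}

The two equivalence theorems of \cite{He} are special cases. We begin with the restarted one \cite[Theorem 3.1]{He}.

\begin{theorem}\label{thm:restart}
Let $m$ be finite and $p=m+1$. Started from the same $u_0$, aNGMRES($m,p$) and GMRES($p$) have the same iterate at every index $jp$.
\end{theorem}
\begin{proof}
Regard $u_{jp}$ as the initial guess. It is followed by $m$ Richardson steps and then by an NGMRES step whose window starts at $u_{jp}$. Lemma \ref{lem:main} applies with $N=m$, its assumption being empty. So $u_{(j+1)p}$ is the result of $p$ steps of GMRES from $u_{jp}$.
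\end{proof}

Next is the main theorem. It contains \cite[Theorem 3.2]{He}, where \eqref{eq:main} is asserted for $jp\le\min\{\nu,\eta^G\}$.

\begin{theorem}\label{thm:main}
Let aNGMRES($\infty,p$) and GMRES start from the same $u_0\ne u^*$. Then, for $j\ge1$,
\begin{equation}\label{eq:main}
u_{jp}=u_{jp}^G\qquad\text{whenever }(j-1)p\le\eta^G.
\end{equation}
If GMRES does not stagnate and $s$ is the integer with $(s-1)p<\nu\le sp$, then $u_{sp}=u_\nu^G=u^*$.
\end{theorem}
\begin{proof}
Each NGMRES step before index $jp$ occurs at an index $\ell\le(j-1)p\le\eta^G$, where $u_\ell^G\ne u_{\ell-1}^G$. Lemma \ref{lem:main} with $N=jp-1$ gives \eqref{eq:main}. If $\eta^G=\nu$, take $j=s$ and use \eqref{eq:finite}.
\end{proof}

\subsection{Residual bounds}
With no NGMRES step before the last one, Lemma \ref{lem:main} amounts to the classical equivalence of reduced rank extrapolation and GMRES \cite{Sidi}. This case also gives the residual bounds of \cite[Theorems 2.1 and 2.2]{He}, without forming any projection matrix. Let $\Pi$ be the set of real polynomials $\phi$ of degree at most $m+1$ with $\phi(1)=1$, and let $\Sigma(M)$ be the spectrum of $M$. For an interval $[a_1,a_2]$ containing neither $0$ nor $1$, put
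\[
\chi=\min_{\phi\in\Pi}\,\max_{t\in\Sigma(M)}|\phi(t)|,\qquad
\epsilon=\min_{\phi\in\Pi}\,\max_{t\in[1/a_2,\,1/a_1]}|\phi(t)|.
\]

\begin{theorem}\label{thm:bounds}
Let $M=U\Lambda U^{-1}$ with $\Lambda$ diagonal, let $\kappa=\|U\|\|U^{-1}\|$, and let $m\le k$. Suppose that $u_{k-m}$ is followed by $m$ Richardson steps and one NGMRES($m$) step. Then $\|r_{k+1}\|\le\kappa\chi\|r_{k-m}\|$. If $\Sigma(M)\subset[a_1,a_2]$, then also $\|r_{k+1}\|\le\kappa\epsilon\|Mr_k\|$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:main}, $u_{k+1}$ is the result of $m+1$ steps of GMRES from $u_{k-m}$. As $A=I-M$, this gives $\|r_{k+1}\|\le\|\phi(M)r_{k-m}\|$ for every $\phi\in\Pi$. The first bound follows by diagonalizing $M$. For the second, take $\phi(t)=t^{m+1}\psi(1/t)$ with $\psi\in\Pi$. A Richardson step multiplies the residual by $M$, so $\phi(M)r_{k-m}=\psi(M^{-1})Mr_k$. The eigenvalues of $M^{-1}$ lie in $[1/a_2,1/a_1]$, and the bound follows in the same way.
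\end{proof}

For aNGMRES($m,p$), we can apply this once per period, as in \cite[Theorem 3.4]{He}. The first bound gives $\|r_{jp}\|\le(\kappa\chi)^j\|r_0\|$ when $p=m+1$. Under its spectral assumption, the second gives $\|r_{jp}\|\le(\kappa\epsilon\|M\|^p)^j\|r_0\|$ when $p\ge m+1$. If $M$ is symmetric, we may take $\kappa=1$.

\subsection{Stagnation of GMRES}
The behavior after stagnation is examined only numerically in \cite{He}. Lemma \ref{lem:main} determines it at all indices $jp$. The idea that a long enough period carries an alternating method across a stagnation of GMRES is due to Lupo Pasini \cite{LP}, for Anderson acceleration. Define
\[
\delta(k)=\min\{i\ge0:u_i^G=u_k^G\},\qquad d_0=0,\qquad d_{j+1}=\delta(d_j+p).
\]

\begin{theorem}\label{thm:stag}
Let aNGMRES($\infty,p$) and GMRES start from the same $u_0\ne u^*$. Then $u_{jp}=u_{d_j}^G$ for all $j\ge0$. Moreover, aNGMRES($\infty,p$) reaches $u^*$ if and only if there is no $h\ge0$ with $u_h^G=u_{h+p}^G\ne u^*$.
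\end{theorem}
\begin{proof}
By uniqueness of minimizers, $\delta(k)$ is the first index at which the nonincreasing GMRES residual norm takes its $k$th value. So $\delta$ is nondecreasing, $\delta(d_j)=d_j$, and $d_j\le d_{j+1}\le d_j+p$. We show by induction that
\[
u_{jp}=u_{d_j}^G\qquad\text{and}\qquad \K_{d_j}\subset\V_{jp}\subset\K_{d_j+p}.
\]
This is clear for $j=0$. Assume it for $j$, and write $d=d_j$ and $k=(j+1)p-1$.

Consider an auxiliary sequence from $u_0$ that takes only Richardson steps, except for one full NGMRES step at index $d$ if $d\ge1$. In that case $u_d^G\neq u_{d-1}^G$, so Lemma \ref{lem:main} applies to this sequence for every $N$. Its $d$th term is therefore $u_d^G=u_{jp}$, and
\[
\K_{d+i}=\K_d+\spn\{q^l(u_{jp})-u_0:1\le l\le i\},\qquad i\ge0.
\]
Return to the original sequence. Taking $i=p-1$ gives $\K_{d+p-1}\subset\V_k$. Taking $i=p$ shows that the next NGMRES step minimizes over $u_0+\V_{jp}+\K_{d+p}=u_0+\K_{d+p}$. Hence
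\[
u_{k+1}=u_{d+p}^G=u_{d_{j+1}}^G,\qquad \V_{k+1}\subset\K_{d+p}\subset\K_{d_{j+1}+p}.
\]
If $d_{j+1}<d+p$, then $\K_{d_{j+1}}\subset\V_k$. If $d_{j+1}=d+p$, then $u_{k+1}-u_0$ lies in $\K_{d+p}\setminus\K_{d+p-1}$, so together with $\K_{d+p-1}$ it spans $\K_{d+p}$. In both cases $\K_{d_{j+1}}\subset\V_{k+1}$, which completes the induction.

If no $h$ as in the statement exists, then $d_{j+1}>d_j$ as long as $u_{d_j}^G\ne u^*$, and \eqref{eq:finite} gives termination. If such an $h$ exists, then $d_j\le h$ implies $d_{j+1}\le\delta(h+p)\le h$. So $\|r_{jp}\|\ge\|r(u_h^G)\|>0$ for all $j$. Both kinds of step stay at $u^*$ once it is reached, so no iterate equals $u^*$.
\end{proof}

\section{Examples}\label{sec:ex}
We give one example computed by hand, and one comparison with the experiments reported in \cite{He}.

\begin{example}
Let
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad u_0=0.
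\]
Then $u_1^G=0$ and $u_2^G=u^*=[0,1]^T$, so $\eta^G=0$ and $\nu=2$. For $p=1$, every step minimizes over the line $\spn\{b\}$ and returns $0$. Thus $u_2\ne u_2^G$. The restriction in \eqref{eq:main} cannot be dropped, and the index $\ell=0$ must be allowed in the definition of $\eta^G$. For $p=2$, Theorem \ref{thm:main} gives $u_2=u^*$.
\end{example}

\begin{example}
Suppose that the GMRES iterate changes exactly at the indices $3,6,\dots,30$, with $\nu=30$. This is the pattern reported for the block circulant system in \cite[Example 4.2]{He}. Then $d_j=\min\{30,\,3j\lfloor p/3\rfloor\}$. By Theorem \ref{thm:stag}, $u_{jp}=u_0$ for all $j$ when $p=1$ or $p=2$. For $p=3$ and $p=4$, the solution is reached in the tenth period, so $u_{30}=u^*$ and $u_{40}=u^*$, respectively. All four outcomes match those observed there.
\end{example}

\section{Conclusion}\label{sec:con}
For Richardson iteration on an invertible system, He's periodic equivalence between aNGMRES and GMRES follows from the chain of equalities \eqref{eq:chain}. The assumption on stagnation enters once, to ensure that an NGMRES step keeps the newest residual direction. The same lemma covers the restarted equivalence and the residual bounds for diagonalizable $M$. It also shows that aNGMRES($\infty,p$) terminates exactly when GMRES never makes $p$ consecutive steps without progress before reaching the solution. The arguments do not address rounding errors, nonlinear problems, or finite depths $m\ge p$.

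\end{document}
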